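# Non-Martingale Learning from Counts of Past Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals with common, bounded payoffs choose in sequence from finitely many actions. Each sees a private signal and the number of predecessors who took each action. These counts may be rounded down to any common unbounded scale, and may arrive with bounded delay. We show that, almost surely, every action taken infinitely often is optimal given the limiting counts, and remains so when a private signal is added. The state space and the signal distribution are arbitrary, and no martingale is used. With two states that have different unique best actions, unbounded private beliefs therefore make the public belief converge almost surely to the truth, as Smith and Sørensen (1994) conjectured. Moreover, almost surely only finitely many individuals err. For general state spaces, we characterize when mistakes are almost surely finite for every prior.

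## 1. INTRODUCTION

In the standard model of observational learning, individuals with the same payoffs choose one after another, each guided by a private signal about an unknown state and by the choices already made. Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992) found that such a society can lock into a wrong action. Smith and Sørensen (2000) showed that, with two states, it almost surely learns the truth and herds on the right action exactly when private beliefs are unbounded. Two facts carry their proof: the public belief is a martingale, and a single contrary action overturns it. Both rely on everyone seeing the order of past choices.

Smith and Sørensen (1994) (hereafter SS), following Smith (1991), let individuals see only how many predecessors took each action. Both facts then fail. For two states, two actions and one particular signal distribution, SS solved the model in closed form and proved that the public belief converges almost surely to the truth. They conjectured the same for all unbounded signals. They also cautioned that their result leaves room for an endless trickle of mistakes, because a lone dissenter hardly affects what others infer.

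Later work on incomplete histories has largely relied on an *improvement principle*: an individual can copy a predecessor, and can do better by also consulting his signal. Banerjee and Fudenberg (2004), Monzón and Rapp (2014) and Smith and Sørensen (2020) apply it to sampling models, Acemoglu, Dahleh, Lobel and Ozdaglar (2011) to networks, and Zhao (2026) to garbled histories. Kartik, Lee, Liu and Rappoport (2024) (hereafter KLLR) extend it to general states and actions. Exact counts allow one to copy a random predecessor, so this method already gives learning *in probability* in the model of SS. But it controls only expected payoffs. To our knowledge, neither the almost sure conjecture nor the question of herds has been settled.¹

This paper settles both, in a much larger model. We keep common payoffs and finitely many actions, but allow any state space and any signal distribution. Individuals may know anything in addition to the counts. The counts may be a bounded number of periods old, and may be rounded down to any unbounded scale that is the same for all actions. For instance, it suffices to see the number of digits in each count, although one then cannot in general copy a random predecessor.

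Our main result, Proposition 1, is that the limiting counts almost surely induce a cascade belief for every action that is taken infinitely often. It has three consequences.

- Even with bounded signals, a herd almost surely arises, provided that no two actions tie and that the signal distributions are linearly independent in a suitable sense (Proposition 2).
- In any equilibrium in which expected losses vanish, almost surely only finitely many individuals err. This happens for all priors and equilibria exactly under the condition of KLLR (Proposition 3).
- With two states that have different unique best actions, unbounded private beliefs give almost sure complete learning and a correct herd. They are also necessary when individuals see only the counts and their own signals (Proposition 4).

The proof averages over the first $m$ individuals who take a given action, instead of over the first $m$ periods. Up to the delay, each of them knows that he belongs to this group, so the group does at least as well as it would by switching. And if the action is taken infinitely often, the group has $m$ members whatever the state, so the average carries no selection bias.²

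---

¹ Callander and Hörner (2009) study the count model and show that following the minority can be optimal. Xu (2025) studies learning from public signals that summarize earlier cohorts. When the ordered history is seen, martingale arguments show that the limit belief is a cascade belief with many states as well; see Arieli and Mueller-Frank (2021) and Chen (2026).

² Two steps have antecedents. Lemma 3 parallels the result that limit actions are optimal under limit beliefs, which Rosenberg, Solan and Vieille (2009) and Mossel, Mueller-Frank, Sly and Tamuz (2020) prove when information accumulates. Lemma 5 is a form of the improvement principle. The main new step is the matching upper bound in Lemma 4.

## 2. THE MODEL

### 2.1 Payoffs and Private Signals

All random variables are defined on a probability space $(\Omega,\mathcal E,P)$. The *state* $\theta$ lies in an arbitrary measurable space $\Theta$, and its law $\mu_0$ is the common prior. Individual $n=1,2,\ldots$ chooses an action $a_n$ from a finite set $A$ and earns $u(a_n,\theta)$, where $u$ is bounded and measurable. He first receives a private signal $\sigma_n$ in a measurable space $\Sigma$. Given $\theta$ and $a_1,\ldots,a_{n-1}$, this signal has law $F^\theta$, which depends measurably on $\theta$.

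An action is *best* in state $\theta$ if it maximizes $u(\cdot,\theta)$, and any other choice is a *mistake*. An action is *persistent* if it is chosen infinitely often. A *herd* arises if only one action is persistent.

A probability measure $\mu$ on $\Theta$ is a *cascade belief for* $a$ if

$$\int [u(a,\theta)-u(b,\theta)]\,F^\theta(S)\,\mu(d\theta)\ \ge\ 0\qquad\text{for all } b\in A \text{ and measurable } S\subseteq\Sigma. \tag{1}$$

Thus someone who starts from $\mu$ finds $a$ optimal after almost every signal.

### 2.2 The Public Record

Let $N_n(a)$ be the number of individuals among the first $n$ who chose $a$, and let $N_\infty(a)\le\infty$ be its limit. Fix an infinite set $M$ of positive integers, the *milestones*. Write $\lfloor x\rfloor$ for the largest element of $M\cup\{0\}$ that does not exceed $x$, with $\lfloor\infty\rfloor=\infty$. Fix also a *delay bound* $d\ge0$ and deterministic dates $t(n)\ge0$ with $n-1-d\le t(n)\le n-1$. Individual $n$ sees the *record*

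$$C_n=\big(\lfloor N_{t(n)}(a)\rfloor\big)_{a\in A}.$$

Counts are *exact* if every positive integer is a milestone.

Individual $n$'s information is a $\sigma$-algebra $\mathcal F_n$ for which $C_n$, $\sigma_n$ and $a_n$ are measurable. It may contain more, such as some or all of the ordered history. We do not assume that the $\mathcal F_n$ increase. In an *equilibrium*, everyone maximizes his conditional expected payoff. So for each $\mathcal F_n$-measurable action $b_n$ and each $D\in\mathcal F_n$,

$$E\big[(u(a_n,\theta)-u(b_n,\theta))\,\mathbf 1_D\big]\ \ge\ 0. \tag{2}$$

Ties may be broken in any way. In the *basic model*, $\mathcal F_n$ is generated by $C_n$, $\sigma_n$ and an independent randomizing device. SS study a basic model with exact counts and $d=0$.

Because $M$ is infinite, $C_n$ converges coordinatewise to the *terminal record* $C_\infty=(\lfloor N_\infty(a)\rfloor)_{a\in A}$. Action $a$ is persistent exactly when $C_\infty(a)=\infty$. All records lie in the countable set $\mathcal C=(M\cup\{0,\infty\})^A$. So the *public belief* and the *terminal belief*,

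$$\mu_n=P(\theta\in\cdot\mid C_n)\qquad\text{and}\qquad\mu_\infty=P(\theta\in\cdot\mid C_\infty),$$

are elementary conditional probabilities. Write $\mu^z$ for the value of $\mu_\infty$ on an event $\{C_\infty=z\}$ of positive probability.

### 2.3 Two Counting Facts

Nobody sees the terminal record, but late individuals can approximate any rule based on it. Let $c\wedge k$ denote the record $c$ with each coordinate truncated at $k$. Call a function on $\mathcal C$ *finitary* if, for some integer $k$, it depends on $c$ only through $c\wedge k$.

**Lemma 1 (Finitary Rules)** *(a) If $f$ is finitary, then on every sample path $f(C_n)=f(C_\infty)$ for all large $n$.*

*(b) For any function $f$ on $\mathcal C$, there are finitary $f_j$, with values in the range of $f$, such that for each $c$ we have $f_j(c)=f(c)$ for all large $j$.*

*Proof:* Part (a) holds because $C_n\wedge k$ is integer valued and converges to $C_\infty\wedge k$. For (b), list $\mathcal C$ as $c^1,c^2,\ldots$, and choose $k$ so large that $c^1\wedge k,\ldots,c^j\wedge k$ are distinct. Put $f_j(c)=f(c^i)$ if $c\wedge k=c^i\wedge k$ for some $i\le j$, and $f_j(c)=f(c^1)$ otherwise. ◇

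For an action $a$ and a milestone $m$, define the random set of *early adopters*

$$V_m(a)=\{n:\ a_n=a\ \text{ and }\ C_n(a)<m\}.$$

The event $\{n\in V_m(a)\}$ belongs to $\mathcal F_n$. From now on, all limits in $m$ are taken along $M$.

**Lemma 2 (Early Adopters)** *(a) The set $V_m(a)$ has at most $m+d$ members. For $n\le m$, it contains $n$ if and only if $a_n=a$.*

*(b) On every sample path, for any real sequence $x_n\to x$,*

$$\frac1m\sum_{n\in V_m(a)}x_n\ \longrightarrow\ x\,\mathbf 1\{C_\infty(a)=\infty\}.$$

*Proof:* Since $m$ is a milestone, $C_n(a)<m$ if and only if $N_{t(n)}(a)<m$. If $n$ is the $i$th individual to choose $a$, then $i-1-d\le N_{t(n)}(a)\le i-1$. So he belongs to $V_m(a)$ if $i\le m$, and does not if $i>m+d$. This gives (a).

If $a$ is not persistent, the sum in (b) is bounded in $m$. If $a$ is persistent, the sum consists of the first $m$ terms of a fixed subsequence of $\langle x_n\rangle$, plus at most $d$ bounded terms. ◇

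## 3. CONVERGENCE

Fix an equilibrium. For an action $a$ and a rule $f:\mathcal C\to A$, define

$$g_{n,m}(a,f)=E\big[(u(a,\theta)-u(f(C_n),\theta))\,\mathbf 1\{n\in V_m(a)\}\big],$$

$$\Gamma(a,f)=E\big[(u(a,\theta)-u(f(C_\infty),\theta))\,\mathbf 1\{C_\infty(a)=\infty\}\big].$$

An early adopter of $a$ could have followed $f$ instead. Hence (2) gives

$$g_{n,m}(a,f)\ \ge\ 0\qquad\text{for all } n \text{ and } m. \tag{3}$$

If $f$ is finitary, then also

$$\frac1m\sum_{n=1}^\infty g_{n,m}(a,f)=E\Big[\frac1m\sum_{n\in V_m(a)}\big(u(a,\theta)-u(f(C_n),\theta)\big)\Big]\ \longrightarrow\ \Gamma(a,f). \tag{4}$$

Indeed, by Lemma 2(a), the expression in square brackets is at most $2(1+d)\sup|u|$ in absolute value, even when its terms are replaced by their absolute values. It converges on every path by Lemmas 1(a) and 2(b). So Fubini's theorem and bounded convergence apply.

**Lemma 3 (Persistent Actions)** *If $P(C_\infty=z)>0$ and $z(a)=\infty$, then $a$ maximizes expected payoff under $\mu^z$.*

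*Proof:* By (3) and (4), $\Gamma(a,f)\ge0$ for finitary $f$. Lemma 1(b) and bounded convergence extend this to every $f$. Given $b\in A$, let $f(z)=b$ and let $f=a$ elsewhere. Then

$$0\le\Gamma(a,f)=P(C_\infty=z)\int[u(a,\theta)-u(b,\theta)]\,\mu^z(d\theta). \qquad ◇$$

Lemma 3 leaves open the possibility that several actions tie under the terminal belief, while individuals keep profiting from information that the terminal record omits. The next lemma excludes this. Call $f^*:\mathcal C\to A$ a *selection* if $f^*(c)$ is an infinite coordinate of $c$ whenever $c$ has one. Then $f^*(C_\infty)$ is always a persistent action. Denote average welfare by

$$W_m=\frac1m\sum_{n=1}^m E\,u(a_n,\theta).$$

**Lemma 4 (Welfare Ceiling)** *For every selection $f^*$, we have $\limsup_m W_m\le E\,u(f^*(C_\infty),\theta)$.*

*Proof:* Let $f$ be finitary. By Lemma 2(a), and then (3),

$$W_m-\frac1m\sum_{n=1}^mE\,u(f(C_n),\theta)=\sum_{a\in A}\frac1m\sum_{n=1}^m g_{n,m}(a,f)\ \le\ \sum_{a\in A}\frac1m\sum_{n=1}^\infty g_{n,m}(a,f).$$

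Lemma 1(a) gives $E\,u(f(C_n),\theta)\to E\,u(f(C_\infty),\theta)$. So by (4),

$$\limsup_m W_m\ \le\ E\,u(f(C_\infty),\theta)+\sum_{a\in A}\Gamma(a,f).$$

By Lemma 1(b) and bounded convergence, this inequality holds for every $f$, and in particular for $f^*$. Now consider any $z$ of positive probability with $z(a)=\infty$. By Lemma 3, both $a$ and $f^*(z)$ are optimal under $\mu^z$, so they have the same expected payoff. Summing over such $z$ gives $\Gamma(a,f^*)=0$ for each $a$. ◇

On the other hand, late individuals do as well as if they saw the terminal record and a fresh signal. For a measurable rule $\beta:\mathcal C\times\Sigma\to A$, let

$$U_\beta(c,\theta)=\int u(\beta(c,\sigma),\theta)\,F^\theta(d\sigma).$$

**Lemma 5 (Welfare Floor)** *For every such $\beta$, we have $\liminf_n E\,u(a_n,\theta)\ge E\,U_\beta(C_\infty,\theta)$.*

*Proof:* Individual $n$ can play $\beta(C_n,\sigma_n)$, and $C_n$ is a function of earlier actions. So (2) gives

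$$E\,u(a_n,\theta)\ \ge\ E\,u(\beta(C_n,\sigma_n),\theta)=E\,U_\beta(C_n,\theta).$$

If $c\mapsto\beta(c,\cdot)$ is finitary, the right side tends to $E\,U_\beta(C_\infty,\theta)$ by Lemma 1(a). Applying Lemma 1(b) to the map $c\mapsto\beta(c,\cdot)$, and using bounded convergence, gives the general case. ◇

Comparing the floor with the ceiling yields our main result.

**Proposition 1 (Terminal Cascades)** *In every equilibrium:*

*(a) Almost surely, $\mu_\infty$ is a cascade belief for every persistent action.*

*(b) For every selection $f^*$, we have $W_m\to E\,u(f^*(C_\infty),\theta)$ along the milestones.*

*Proof:* Lemmas 4 and 5 show that, for every rule $\beta$ and selection $f^*$,

$$E\,U_\beta(C_\infty,\theta)\ \le\ \liminf_m W_m\ \le\ \limsup_m W_m\ \le\ E\,u(f^*(C_\infty),\theta). \tag{5}$$

Taking $\beta(c,\sigma)=f^*(c)$ proves (b).

For (a), fix $z$ with $P(C_\infty=z)>0$, an action $a$ with $z(a)=\infty$, any action $b$, and a measurable $S\subseteq\Sigma$. Choose a selection with $f^*(z)=a$. Let $\beta(c,\sigma)=b$ if $c=z$ and $\sigma\in S$, and let $\beta(c,\sigma)=f^*(c)$ otherwise. Then (5) reduces to

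$$P(C_\infty=z)\int[u(b,\theta)-u(a,\theta)]\,F^\theta(S)\,\mu^z(d\theta)\ \le\ 0.$$

This is (1) for $\mu^z$. As $\mathcal C$ is countable, the remaining values of $z$ have total probability zero. ◇

We next connect the terminal belief to the beliefs that individuals actually hold. Here the usual order of argument is reversed, as convergence of beliefs is deduced from convergence of actions.

**Lemma 6 (Public Beliefs)** *Almost surely on the event that a herd arises:*

*(a) $\mu_n(B)\to0$ for every measurable $B\subseteq\Theta$ with $\mu_\infty(B)=0$.*

*(b) If counts are exact, $\mu_n\to\mu_\infty$ in total variation.*

*Proof:* There are only countably many eventually constant action sequences. So it suffices to consider one such sequence that has probability $p>0$. Let $c_n$ and $z$ be the records and the terminal record that it generates. Put $D_n=\{C_n=c_n\}$ and $D=\{C_\infty=z\}$, and note that $P(D_n)\ge p$.

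A path lying in infinitely many $D_n$ has $C_\infty=\lim c_n=z$. Hence $P(D_n\setminus D)\to0$. If $\mu^z(B)=0$, then

$$P(\theta\in B\mid D_n)\ \le\ P(D_n\setminus D)/p\ \longrightarrow\ 0,$$

which proves (a).

For (b), note that $z$ has just one infinite coordinate. On any path in $D$, the other coordinates of $C_n$ eventually agree with those of $c_n$. With exact counts the last one then agrees too, because both records sum to $t(n)$. So $\mathbf 1_{D_n}\to\mathbf 1_D$ pointwise. Since $P(D)>0$, the conditional laws of $\theta$ converge in total variation. ◇

Say that the signal distributions are *linearly independent* if no nonzero finite signed measure $\nu$ on $\Theta$ has $\int F^\theta(S)\,\nu(d\theta)=0$ for all $S$. For finite $\Theta$ this is the usual notion. For two states it says only that the two distributions differ.

**Proposition 2 (Herds)** *Suppose that the signal distributions are linearly independent, and that $u(a,\theta)\ne u(b,\theta)$ almost surely whenever $a\ne b$. Then in every equilibrium a herd almost surely arises. If counts are exact, the public belief almost surely converges in total variation to a cascade belief for the herd's action.*

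*Proof:* Suppose that $P(C_\infty=z)>0$ and $z(a)=z(b)=\infty$ with $a\ne b$. By Proposition 1, $\mu^z$ is a cascade belief for both actions, so (1) holds with equality for every $S$. By linear independence, the signed measure $[u(a,\theta)-u(b,\theta)]\,\mu^z(d\theta)$ vanishes. So $a$ and $b$ tie almost surely on $\{C_\infty=z\}$, a contradiction. The last claim follows from Lemma 6(b) and Proposition 1(a). ◇

To ask whether the herd is correct, let $\rho_n=E[\max_b u(b,\theta)-u(a_n,\theta)]$ be individual $n$'s expected loss. Consider the following condition on payoffs and signals.³

**(K)** Whenever $\mu$ is a cascade belief for $a$, the action $a$ is best in $\mu$-almost every state.

**Proposition 3 (Finitely Many Mistakes)**

*(a) In any given equilibrium, mistakes are almost surely finite in number if and only if $\rho_n\to0$. It even suffices that $\frac1m\sum_{n\le m}\rho_n\to0$ along some sequence of milestones.*

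*(b) Mistakes are almost surely finite for every prior and every equilibrium, whatever else individuals see, if and only if (K) holds.*

*(c) Suppose that mistakes are almost surely finite and that each state has a unique best action. Then almost surely a herd arises on the best action, and the public belief that this action is best tends to one.*

*Proof:* (a) If mistakes are almost surely finite, then $\rho_n\to0$ by bounded convergence. Conversely, suppose that the average loss vanishes along some sequence of milestones. By Proposition 1(b), $f^*(C_\infty)$ is almost surely best, for every selection $f^*$. For each $a$, some selection picks $a$ whenever it is persistent. So almost surely all persistent actions are best. As $A$ is finite, all sufficiently late choices are persistent actions.

(b) Assume (K). By Proposition 1(a), conditional on any terminal record of positive probability, every persistent action is almost surely best. So mistakes are almost surely finite. If (K) fails for $\mu$ and $a$, take $\mu$ as the prior. By (1), it is an equilibrium of the basic model for everyone to choose $a$. With positive probability, all of them are mistaken.

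(c) Almost surely the unique best action is the only persistent one. So the terminal record reveals which action is best, and $\mu_\infty$ gives probability zero to the states in which it is not. Now apply Lemma 6(a). ◇

With finitely many states, (K) follows from KLLR's *excludability*, which can be put as follows. Whenever $u(b,\theta)>u(a,\theta)$ and $\varepsilon>0$, there is a set $S$ with $F^\theta(S)>0$ such that $F^{\theta'}(S)\le\varepsilon F^\theta(S)$ in every state $\theta'$ where $u(a,\theta')>u(b,\theta')$. Indeed, if $\mu$ gives positive weight to such a $\theta$, then this $S$ violates (1) for small $\varepsilon$.

We can now answer the conjecture of SS. By the *two-state setting* we mean the following. States $H$ and $L$ both have positive prior probability, and they have unique best actions $a^H\ne a^L$. The laws $F^H$ and $F^L$ are mutually absolutely continuous, with $\lambda=dF^L/dF^H$. Private beliefs are *unbounded* if $\lambda$ has essential infimum $0$ and essential supremum $\infty$. The public likelihood ratio $\ell_n$ is $P(C_n=c\mid L)/P(C_n=c\mid H)$, evaluated at $c=C_n$. Learning is *complete* if, almost surely, $\ell_n\to0$ in state $H$ and $1/\ell_n\to0$ in state $L$.

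**Proposition 4 (Complete Learning)** *Consider the two-state setting.*

*(a) If private beliefs are unbounded, then in every equilibrium learning is complete, and almost surely all but finitely many individuals take the best action.*

*(b) If they are not unbounded, then in every equilibrium of the basic model learning is not complete, and with positive probability there are infinitely many mistakes.*

*Proof:* (a) The sets $\{\lambda<\varepsilon\}$ and $\{\lambda>1/\varepsilon\}$ verify excludability, and hence (K). Apply Proposition 3(b) and (c).

(b) By Proposition 3(c), it suffices to show that learning is not complete. By symmetry, assume that $\lambda$ is essentially bounded above. Individual $n$'s posterior odds of $L$ are the prior odds times $\ell_n\lambda(\sigma_n)$. So there is $\bar\ell>0$ such that anyone with $\ell_n<\bar\ell$ chooses $a^H$ with probability one, in either state.

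Suppose that learning is complete. Then in state $H$ the actions almost surely settle on $a^H$. There are countably many such sequences, so one of them, say $h$, has positive probability in state $H$ and has $\ell_n\to0$ along it. Choose $n_0$ such that, along $h$, the action is $a^H$ and $\ell_n<\bar\ell$ for all $n>n_0$.

By mutual absolute continuity, the first $n_0$ actions of $h$ also have positive probability in state $L$. The rest of $h$ then follows with probability one. So $\ell_n\to0$ with positive probability in state $L$, a contradiction. ◇

The example of SS provides an independent check on the herd. Their Lemma 2 states that, in state $H$, exactly $j$ of the first $n-1$ individuals err with probability

$$\frac{2n-1}{2j+1}\,2^{4-4n}\binom{2j}{j}\binom{2(n-1-j)}{n-1-j}\binom{2(n-1)}{n-1}.$$

Since $\binom{2r}{r}\sim4^r/\sqrt{\pi r}$, the total number of mistakes equals $j$ with probability

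$$\frac2\pi\cdot\frac{1}{(2j+1)\,4^j}\binom{2j}{j}.$$

The case $j=0$ is the value $2/\pi$ that they found. The sum over all $j$ is $(2/\pi)\arcsin 1=1$, as Proposition 4 requires.

---

³ With countably many states, (K) is the condition in KLLR's Theorem 1 that all stationary beliefs have adequate knowledge: at any cascade belief, *some* action is almost surely best. The cascade action earns at least as much in expectation, so it too is almost surely best. KLLR show that this condition characterizes $\rho_n\to0$ for all priors on networks with expanding observations.

## 4. WEAKER RECORDS?

We have asked two things of the record: that its scale be unbounded, and that its delay be bounded. The milestones may be arbitrarily sparse, so one might suspect that these requirements are dispensable too. Neither can simply be dropped.

**Proposition 5 (Capped or Stale Counts)** *Consider the basic model in the two-state setting, with two actions and unbounded private beliefs.*

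*(a) Suppose that $t(n)=n-1$, but that $M$ is finite and nonempty. Then in every equilibrium the chance that individual $n$ errs is bounded away from zero for large $n$.*

*(b) Suppose that counts are exact, but allow unbounded delay. Then there is a schedule $t(n)\uparrow\infty$ under which, in every equilibrium, both actions are almost surely persistent.*

The proof is in the Appendix. Part (b) does not say that every unbounded delay prevents a herd, and we have not found the exact boundary. Our argument also uses the finiteness of $A$, the common payoffs and the common scale for all actions, and it gives no rate of convergence.

## A. OMITTED PROOF OF PROPOSITION 5

We begin with a bound that holds for any record that is a function of past actions. Fix $\delta\in(0,1]$, and suppose that $\ell_n\in[\delta,1/\delta]$. A small enough $\lambda(\sigma_n)$ then forces the choice $a^H$, and a large enough one forces $a^L$. Both sets of signals have positive probability in both states. So there is $\eta(\delta)>0$ such that individual $n$ takes each action with probability at least $\eta(\delta)$, given the state and all earlier actions.

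Define $\delta_0=1$ and $\delta_{n+1}=\delta_n\eta(\delta_n)$. These numbers depend on neither the record nor the equilibrium. We claim that every action sequence of length $n$ has probability at least $\delta_n$ in each state. This is trivial for $n=0$. If it holds for $n$, then every possible value of $C_{n+1}$ has probability at least $\delta_n$ in each state. So $\ell_{n+1}\in[\delta_n,1/\delta_n]$, and the claim follows for $n+1$.

PART (a). Let $k=\max M$. If the first $2k$ individuals split evenly between the actions, the record equals $(k,k)$ ever after. So for $n>2k$ this record has probability at least $\delta_{2k}$ in each state, and it gives $\ell_n\in[\delta_{2k},1/\delta_{2k}]$. Hence individual $n$ errs with probability at least $\delta_{2k}\,\eta(\delta_{2k})$.

PART (b). Let $n_0=0$, and recursively choose $n_{j+1}>n_j$ so that

$$\big(1-\eta(\delta_{n_j})\big)^{n_{j+1}-n_j}\le2^{-j}.$$

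Put $t(n)=n_j$ for $n_j<n\le n_{j+1}$. Everyone in this batch sees a function of the first $n_j$ actions, and so has $\ell_n\in[\delta_{n_j},1/\delta_{n_j}]$. A given action is therefore absent from the batch with probability at most $2^{-j}$. By the Borel–Cantelli lemma, almost surely both actions occur in all but finitely many batches. ◇
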